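# Safe Uniform Upgrades of Noncooperative Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Adding capacity to a network shared by selfish users may increase their delay. A known remedy is to multiply all capacities by the same factor $\alpha>1$. We ask how large $\alpha$ must be for this remedy to work. The network has arbitrary topology and M/M/1 delays, and each of $I\ge2$ users can split its flow. A factor is *safe* if, in every network, no Nash equilibrium after the upgrade has a higher total cost than an equilibrium before it.

The answer depends on how the users differ. For identical users we find the exact threshold, which increases to 2 with $I$, and the exact worst-case degradation below it. For users with a common source and destination but arbitrary demands, the threshold is within 3 of $I^{1/3}/3$. For arbitrary sources and destinations it is exactly $(1+\sqrt I)/2$, and below this value the worst new equilibrium can be costlier by an unbounded factor. For $I\ge4$, the last constant is also the sharp resource augmentation bound for arbitrary convex delays. When demands may differ, no factor protects every individual user.

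## 1. Introduction

The Braess paradox shows that a local upgrade of a noncooperative network can hurt all of its users. Korilis, Lazar and Orda [KOR94] proposed to avoid it by upgrading uniformly, that is, by multiplying every capacity by some $\alpha>1$; see also [KOR99, ALT03]. For users with a common source and destination, they showed that this never raises the cost of infinitesimal users, nor the marginal cost of $I$ identical users. For the actual cost of identical users, however, their guarantee requires $\alpha>I$.

This paper asks whether such a restriction is real, and what the right restriction is. One might expect none, since a uniform upgrade is equivalent to a proportional reduction of all demands. The following example indicates why that expectation fails.

**Example:** Ten identical users ship a total flow of $11/12$ over two routes. The first is a link of capacity 1. The second is a long path of lightly loaded links, with essentially constant delay 9. Sending $2/3$ over the first and $1/4$ over the second costs $17/4$. Now multiply all capacities by $1.1$. If all flow takes the first route, the marginal cost of each user is $9/1.1$ on both routes. This is an equilibrium, and it costs 5.

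The split $(2/3,1/4)$ is not an equilibrium of the two routes alone. However, a link with small residual capacity $\delta$ has delay $1/\delta$ and marginal cost of order $1/\delta^2$, so it can steer its users at little expense. In Appendix B, such links enforce the split in a network with many copies of the two routes. The upgrade removes their effect, and the cost of every user grows by a factor close to $20/17$.

The closest earlier results compare an equilibrium with optimal routing under fewer resources. Roughgarden and Tardos [ROU02] proved that, for infinitesimal users, an equilibrium costs no more than the optimum for twice the demand. Cominetti, Correa and Stier-Moses [COM09] showed that identical users do no worse than infinitesimal ones, so the factor 2 is safe for identical users. They also showed that the doubling theorem fails for finitely many unequal users. We determine the best factor for identical users, and the factor that must replace 2 in general.

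Our upper bounds sum the users' variational inequalities, as in [COM09, HAR11, ROU15]. Our lower bounds use the generalized Braess graphs of [ROU06], and the fact that the Braess route is abandoned under heavy load [NAG10]. For infinitesimal users, Fisk [FIS79] observed that one source-destination pair may benefit when all demands double; see [COM23] for recent work on such effects.

Section 2 describes the model. Section 3 formulates the problem, outlines the results and derives the three thresholds. Section 4 treats individual users, direct links and other delay functions. Section 5 concludes. The longer constructions are in the Appendix.

## 2. The Model

A directed network with link set $\mathcal L$ and capacities $\mathbf c=(c_l)$ is shared by $I\ge2$ users. User $i$ ships a demand $r^i>0$ from its source to its destination. Its strategy $\mathbf f^i\in F^i$ is a vector of link flows obtained by splitting $r^i$ over simple paths. Let $f_l=\sum_if^i_l$ and $R=\sum_ir^i$. A profile is *stable* if $f_l<c_l$ for all $l$. The link delays, user costs and total cost are then

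$$T_l=\frac1{c_l-f_l},\qquad J^i=\sum_lf^i_lT_l,\qquad J=\sum_iJ^i .$$

An overloaded link has infinite delay. An *equilibrium* is a stable profile at which no user can lower its own cost. By convexity, this means that for every $i$,

$$\sum_lm^i_l\,(g_l-f^i_l)\ge0\quad\text{for all }\mathbf g\in F^i,\qquad\text{where } m^i_l=T_l+f^i_lT_l'. \tag{2.1}$$

Equivalently, user $i$ uses only paths that are shortest under the *marginal lengths* $m^i_l$. Their common length is its *price*. Multiplying capacities, demands and flows by the same number preserves equilibria and costs.

### 2.1 Special Cases

**Definition 2.1** *Users have a common pair if they share one source and one destination. They are identical if their demands are also equal. Users subject to neither restriction are called general.*

For a common pair we write $\sigma_i=r^i/R$. If $\mathbf x$ is the total flow of any profile, then $\sigma_i\mathbf x\in F^i$.

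**Lemma 2.2** [ORD93, COM09] *If a stable profile exists, identical users have a unique equilibrium. It is symmetric, and its total flow minimizes*

$$\Phi(\mathbf f)=\sum_l\Big[\frac1I\,\frac{f_l}{c_l-f_l}-\Big(1-\frac1I\Big)\log\Big(1-\frac{f_l}{c_l}\Big)\Big].$$

**Proof:** Adding (2.1) for $i$ with $\mathbf g=\mathbf f^j$ and for $j$ with $\mathbf g=\mathbf f^i$ gives $\sum_lT_l'(f^i_l-f^j_l)^2\le0$. Hence equilibria are symmetric. For symmetric profiles, (2.1) is the optimality condition of the strictly convex function $\Phi$. □

**Lemma 2.3** *Suppose the users have a common pair.*

1. *If $\mathbf f$ is an equilibrium and $\mathbf x$ is the total flow of any profile, then*
$$\sum_l\big[T_l'f_l(f_l-x_l)-I\,T_lx_l\big]\le0. \tag{2.2}$$
2. *If a stable profile exists, then an equilibrium exists.*

**Proof:** See Appendix A. □

## 3. Safety of Uniform Upgrades

### 3.1 Problem Formulation

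We compare the configurations $\mathbf c$ and $\alpha\mathbf c$, where $\alpha>1$. Hats denote values after the upgrade.

**Definition 3.1** *Fix $I$ and a class of users. A factor $\alpha$ is safe if, for every network and all users in the class, $\hat J\le J$ holds for every equilibrium under $\alpha\mathbf c$ and every equilibrium under $\mathbf c$. The threshold of the class is the infimum of the numbers $\alpha_0>1$ such that every $\alpha\ge\alpha_0$ is safe.*

Let $\mu_I>1$ be the root of $\mu^3+\mu^2-\mu=I$, and put

$$\alpha_I=1+\frac{(\mu_I-1)^2}{\mu_I^2+\mu_I-1},\qquad \kappa_I=\frac{1+\sqrt I}2 .$$

### 3.2 Outline of Results

1. For identical users, $\alpha$ is safe if and only if $\alpha\ge\alpha_I$ (Theorem 3.4).
2. For a common pair, the threshold is between $I^{1/3}/3-1$ and $I^{1/3}/3+3$ (Theorem 3.7).
3. For general users, $\alpha$ is safe if and only if $\alpha\ge\kappa_I$ (Theorem 3.9).

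Each upper bound holds against *every* stable profile of the original network, including the optimal one. In the lower bounds for items 1 and 2, every new equilibrium is worse than every old one. In the lower bound for item 3, the old equilibrium is unique and we exhibit one bad new equilibrium.

### 3.3 A Basic Inequality

In the upper bounds, $\mathbf y$ is an equilibrium under $\alpha\mathbf c$, with cost $\hat J$, and $\mathbf x$ is any stable profile under $\mathbf c$, with cost $J(\mathbf x)$. Define

$$v^i_l=\frac{y^i_l}{\alpha c_l-y_l},\qquad v_l=\sum_iv^i_l,\qquad v^*_l=\max_iv^i_l,\qquad \xi_l=\frac{x_l}{c_l}.$$

Then $\hat J^i=\sum_lv^i_l$ and $J(\mathbf x)=\sum_l\xi_l/(1-\xi_l)$. The marginal lengths at $\mathbf y$ satisfy

$$m^i_l=\frac{(1+v_l)(1+v^i_l)}{\alpha c_l},\qquad m^i_ly^i_l=v^i_l(1+v^i_l). \tag{3.1}$$

For $0\le\xi<1$ and $z\ge0$, the inequality $(1-\xi)z+1/(1-\xi)\ge2\sqrt z$ gives

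$$\xi z\le\frac\xi{1-\xi}+(\sqrt z-1)^2 . \tag{3.2}$$

**Lemma 3.2** *For general users,*

$$J(\mathbf x)\ge\sum_l\Big[\alpha v_l+\alpha\sum_i(v^i_l)^2-v_lv^*_l-\big(\sqrt{1+v_l}-\sqrt{1+v^*_l}\,\big)^2\Big].$$

**Proof:** Take $\mathbf g=\mathbf x^i$ in (2.1), sum over $i$ and use (3.1):

$$\alpha\sum_l\Big[v_l+\sum_i(v^i_l)^2\Big]\le\sum_l\xi_l(1+v_l)(1+v^*_l).$$

Now apply (3.2) and the identity

$$(\sqrt{zw}-1)^2=(z-1)(w-1)+(\sqrt z-\sqrt w)^2. \tag{3.3}$$

□

### 3.4 Identical Users

Identical users have equal costs, so the results of this subsection apply to each user separately. For $v>0$ let

$$\gamma(v)=1+(\alpha-1)\Big(1+\frac vI\Big)-\frac1v\Big(\sqrt{1+v}-\sqrt{1+v/I}\Big)^2 .$$

The substitution $\mu^2=(1+v)/(1+v/I)$ maps $v\in(0,\infty)$ onto $\mu\in(1,\sqrt I)$, and gives

$$\gamma=1+(I-1)\Big[\frac{\alpha-1}{I-\mu^2}-\frac{\mu-1}{I(\mu+1)}\Big]>\frac{2\sqrt I-1}I. \tag{3.4}$$

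**Lemma 3.3** *For all $\alpha>1$, $v>0$ and $\varepsilon>0$, there is a network with $I$ identical users in which $\hat J/J>1/\gamma(v)-\varepsilon$.*

**Proof:** See Appendix B. □

**Theorem 3.4** *For $I$ identical users, the supremum of $\hat J/J$ over all networks is $1/\inf_{v>0}\gamma(v)$. In particular, $\alpha$ is safe if and only if $\alpha\ge\alpha_I$. As $\alpha\downarrow1$, the supremum tends to $I/(2\sqrt I-1)$.*

**Proof:** Here $v^i_l=v_l/I$, so Lemma 3.2 gives $J(\mathbf x)\ge\sum_lv_l\gamma(v_l)\ge\hat J\inf\gamma$. Lemma 3.3 gives the matching bound. By (3.4), $\inf\gamma\ge1$ if and only if

$$\alpha-1\ge\max_{1<\mu<\sqrt I}\frac{(\mu-1)(I-\mu^2)}{I(\mu+1)} .$$

The maximand is log-concave. It is stationary when $I-\mu^2=\mu(\mu^2-1)$, that is, at $\mu_I$, where it equals $\alpha_I-1$. The last claim follows from (3.4) on letting $\alpha\downarrow1$ and then $\mu\uparrow\sqrt I$. □

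For ten users the condition of [KOR94] is $\alpha>10$, while the threshold is $\alpha_{10}=6/5$. In general $\alpha_I=2-3I^{-1/3}+O(I^{-2/3})$. Thus the threshold tends to 2, although every $\alpha>1$ is safe in the limiting model of infinitesimal users. The value $I/(2\sqrt I-1)$ appears in [AYE11] as a lower bound on the price of anarchy in load balancing. Here it measures the harm done by an arbitrarily small uniform upgrade.

### 3.5 Users with a Common Pair

With a common pair, each user can compare its strategy with a proportional share of the whole flow $\mathbf x$. This keeps the threshold well below $\kappa_I$ for large $I$.

**Lemma 3.5** *If the users have a common pair and $\alpha\ge I^{1/3}/3+3$, then $\hat J\le J(\mathbf x)$.*

**Proof:** Order the users so that $\sigma_1\ge\dots\ge\sigma_I$. Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^{\mathcal L}$, and define

$$p_l=\frac{\xi_l(1+v_l)}\alpha,\quad P=\sum_lp_l,\quad Q=\|p\|,\quad S=\sum_i\sqrt{\sigma_i},\quad \eta^2=\sigma_1^2+2\sum_{i\ge2}\sigma_i^2 .$$

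Taking $\mathbf g=\sigma_i\mathbf x$ in (2.1) gives $\hat J^i+\|v^i\|^2\le\sigma_iP+\sigma_i\langle v^i,p\rangle$. Two consequences are

$$\|v^i\|\le\sqrt{\sigma_iP}+\sigma_iQ,\qquad \hat J^i+\|v^i-\sigma_ip/2\|^2\le\sigma_iP+\sigma_i^2Q^2/4. \tag{3.5}$$

Summing the first gives $\|v\|\le S\sqrt P+Q$. Moreover $\alpha p_l\le\xi_l+v_l$ and $\|\xi\|^2\le\sum_l\xi_l\le\alpha P$. Therefore

$$(\alpha-1)Q\le(S+\sqrt\alpha)\sqrt P. \tag{3.6}$$

Let $\psi(v)=(\sqrt{1+v}-1)^2$. On $v\ge0$ this function is nondecreasing, 1-Lipschitz and at most $v^2/4$. By (3.2), $\alpha P\le J(\mathbf x)+\sum_l\psi(v_l)$. Since

$$v_l\le|v^1_l-\sigma_1p_l/2|+\sigma_1p_l/2+\sum_{i\ge2}v^i_l,$$

we obtain

$$\alpha P\le J(\mathbf x)+\|v^1-\sigma_1p/2\|^2+\frac{\sigma_1P}2+\sum_{i\ge2}\hat J^i .$$

Assume that $J(\mathbf x)<\hat J$. Use the second inequality in (3.5) once for user 1 and twice for each other user. This gives $\alpha P<2P+\eta^2Q^2/4$, and (3.6) then yields

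$$2(\alpha-1)\sqrt{\alpha-2}<\eta S+\eta\sqrt\alpha. \tag{3.7}$$

It remains to bound $\eta S$. Put $\beta=I^{1/3}/3$ and $k=\lceil3\beta\rceil$, so that $2\le k\le I$. Let $\sigma=\sigma_1+\dots+\sigma_k$. The first $k$ users contribute at most $\sigma^2$ to $\eta^2$, and $\sigma_i\le\sigma/k$ for $i>k$. Hence

$$\eta\le\sigma+\frac{1-\sigma}k\le1,\qquad S\le\sqrt k+\sqrt{(1-\sigma)I}.$$

Maximizing over $\sigma$ shows that $\eta\sqrt{1-\sigma}\le2/\sqrt{27(1-1/k)}$. We also have $(1-1/k)^{-1/2}\le1+1/k\le1+1/(3\beta)$. Since $\beta>9/22$, we have $k\le3\beta+1\le49\beta/9$. Consequently,

$$\eta S\le\tfrac73\sqrt\beta+2\beta^{3/2}+\tfrac23\sqrt\beta\le2(\beta+1)^{3/2}\le2(\alpha-2)^{3/2}.$$

Finally, $\eta\sqrt\alpha\le2\sqrt{\alpha-2}$ because $\alpha\ge3$. Adding the last two bounds contradicts (3.7). □

The lower bound uses one large user and $I-1$ small ones. After the upgrade, the small users occupy a whole chain of bottlenecks and push the large user onto a long bypass.

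**Lemma 3.6** *Let $K\ge6$ be an integer, $\alpha=(K+1)/3$ and $1<M<(I-1)/K$. For each $\varepsilon>0$ there is a network with a common pair in which all pairs of old and new equilibria satisfy*

$$\frac{\hat J}J>\frac{2K-2+M}{K^2-1}-\varepsilon .$$

**Proof:** See Appendix C. □

**Theorem 3.7** *The threshold for $I$ users with a common pair lies between $I^{1/3}/3-1$ and $I^{1/3}/3+3$. For $I\ge216$ it exceeds $I^{1/3}/3$.*

**Proof:** The upper bound is Lemma 3.5. For $I<216$ the lower bound is trivial. Otherwise, apply Lemma 3.6 with $K=\lfloor I^{1/3}\rfloor$ and $M=K^2-1$. The fraction there equals $(K+3)/(K+1)>1$, so the factor $(K+1)/3>I^{1/3}/3$ is not safe. □

Taking $K=6$ in Lemma 3.6 shows that the fixed factor $7/3$ can multiply the total cost by more than $I/210$ when $I\ge8$.

### 3.6 General Users

Let $a_1,\dots,a_I\ge0$ have sum $a$ and maximum $a^*$. From $\sum_ia_i^2\ge(a^*)^2+(a-a^*)^2/(I-1)$ we get

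$$\kappa_I\sum_ia_i^2-aa^*\ \ge\ \frac I{2(\sqrt I-1)}\Big(a^*-\frac a{\sqrt I}\Big)^2\ \ge\ \Big(a^*-\frac a{\sqrt I}\Big)^2. \tag{3.8}$$

**Lemma 3.8** *Let $1<\alpha<\kappa_I$ and $D>0$. There is a network with $I$ general users that has a unique equilibrium under $\mathbf c$, and an equilibrium under $\alpha\mathbf c$ with $\hat J>DJ$.*

**Proof:** See Appendix D. □

**Theorem 3.9** *For $I$ general users, $\alpha$ is safe if and only if $\alpha\ge\kappa_I$. For $1<\alpha<\kappa_I$, the ratio $\hat J/J$ is unbounded.*

**Proof:** Let $\alpha\ge\kappa_I$. By (3.8), $\alpha\sum_i(v^i_l)^2\ge v_lv^*_l$. Since $v^*_l\ge v_l/I$,

$$\big(\sqrt{1+v_l}-\sqrt{1+v^*_l}\,\big)^2\le\big(\sqrt{v_l}-\sqrt{v^*_l}\,\big)^2\le(1-I^{-1/2})^2v_l\le(\kappa_I-1)v_l .$$

The last step uses $2(\sqrt I-1)\le I$. Lemma 3.2 now gives $J(\mathbf x)\ge\hat J$. The rest is Lemma 3.8. □

## 4. Related Design Questions

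### 4.1 Individual Users

Once demands differ, the guarantees for the total cost do not extend to each user.

**Proposition 4.1** *Let $I\ge2$, $\alpha>1$ and $D>0$. There is a network with a common pair in which the upgrade multiplies both the cost and the price of $I-1$ users by more than $D$, whichever equilibria are compared.*

**Proof:** Take source 1, destination 4 and a large integer $r$. Links $(1,2)$ and $(3,4)$ have capacity $r+1$, and link $(2,3)$ has capacity 1. Each of $(1,3)$ and $(2,4)$ is a path of $r^3$ links of capacity $2r^2$. User 1 has demand $2r$, and every other user has demand $\varepsilon$.

First consider user 1 alone. Before the upgrade it sends $r$ over each route that avoids $(2,3)$. This is optimal because $(1,2)$ and $(3,4)$ then have marginal length $r+1$, which exceeds that of a long path. The route $1,2,3,4$ has delay 3.

After the upgrade, the optimum is unique and hence symmetric. Links $(1,2)$ and $(3,4)$ carry less than $r+\alpha/2$, so their marginal length is $O(1/r)$. The long paths are used, and their delay and marginal length are at least $r/(2\alpha)$. Optimality therefore gives $\alpha\hat T_{(2,3)}^2\ge r/(2\alpha)-O(1/r)$. Every route contains $(2,3)$ or a long path, so every route has delay at least $(1-o(1))\sqrt{r/2}/\alpha$. Fix $r$ so that this exceeds $3D$.

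Now let $\varepsilon\to0$. In either configuration, user 1 can secure its single-user optimal cost up to $o(1)$. Thus all equilibrium flows converge to that optimum. The price of each small user, and its cost per unit of flow, converge to the least route delay. □

### 4.2 Direct Connections

It is shown in [KOR94] that adding a direct link from the source to the destination never raises the price of identical users. This does not extend to their cost.

**Proposition 4.2** *For $I\ge2$ identical users and any $\varepsilon>0$, adding a direct link can multiply the cost of every user by more than $I/(2\sqrt I-1)-\varepsilon$.*

**Proof:** By Theorem 3.4, choose a network and $\alpha$ for which $\hat J/J$ exceeds this value. By scaling, the equilibrium under $\mathbf c$ with total demand $R/\alpha$ costs $\hat J$. Let $\lambda$ be its price. Add a direct link whose marginal length is $\lambda$ when the users share a flow of $R-R/\alpha$ on it equally. Such a capacity exists by continuity. The two flows together form the equilibrium of the augmented network with demand $R$, and they cost more than $\hat J$. □

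### 4.3 Other Delay Functions

In this subsection each $T_l$ is an arbitrary nonnegative, nondecreasing, convex and differentiable function on $[0,c_l)$, where $c_l\le\infty$.

**Theorem 4.3** *Let there be $I\ge4$ general users, and let $\alpha\ge\kappa_I$. An equilibrium for the demands $r^i$ costs no more than any stable profile for the demands $\alpha r^i$. No smaller factor has this property.*

**Proof:** Let $\mathbf y$ be the equilibrium and $\mathbf z$ the other profile. On each link, write $T=T_l(y_l)$, $T'=T_l'(y_l)$ and $y^*=\max_iy^i_l$, and drop the link index. Taking $\mathbf g=\mathbf z^i/\alpha$ in (2.1) and summing gives

$$\alpha\sum_l\Big[yT+T'\sum_i(y^i)^2\Big]\le\sum_lz\,(T+y^*T').$$

It therefore suffices to prove that, on each link,

$$z\big(T-T_l(z)+y^*T'\big)\le(\kappa_I-1)yT+\kappa_IT'\sum_i(y^i)^2. \tag{4.1}$$

If $z\ge y$, convexity bounds the left side by $T'z(y+y^*-z)\le T'yy^*$, and (3.8) applies.

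If $z<y$, let $\Delta=T-T_l(z)$, so that $0\le\Delta\le\min\{T,\,T'(y-z)\}$. The case $T'=0$ is trivial. Otherwise the left side is at most $(y-\Delta/T')(\Delta+y^*T')$. Put $e=y^*-y/\sqrt I$. By (3.8), the right side minus the left side is at least

$$T'e^2+\Delta\big[(\kappa_I-2)y+y^*\big]+\Delta^2/T'.$$

For $I\ge4$ we have $\kappa_I-2\ge-1/\sqrt I$, so the bracket is at least $e$. Since $T'e^2+\Delta e+\Delta^2/T'\ge0$, inequality (4.1) follows.

Sharpness follows from Lemma 3.8, after scaling the old equilibrium by $\alpha$. □

Since $\kappa_9=2$, and users with zero demand may be added in the proof, the doubling theorem of [ROU02] holds for $I$ splitting users and all such delays exactly when $I\le9$.

## 5. Conclusions

A uniform upgrade does not by itself rule out the Braess paradox. The factor needed is below 2 for identical users, about $I^{1/3}/3$ when only the demands differ, and $(1+\sqrt I)/2$ when the endpoints differ too. In each case, the factor that guarantees improvement on the old equilibrium also guarantees improvement on the old optimum, exactly in the first and third cases and up to an additive constant in the second. The reason is that nearly saturated links can coordinate the users, and an upgrade destroys this coordination.

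Two points are left open. We have located the common-pair threshold only within an additive constant. Also, for general users, we have not shown that $\kappa_I$ remains the threshold when the best new equilibrium is selected.

## APPENDIX

### A. Proof of Lemma 2.3

Take $\mathbf g=\sigma_i\mathbf x$ in (2.1), divide by $\sigma_i$ and sum over $i$:

$$\sum_l\Big[IT_lx_l-T_l\sum_i\frac{f^i_l}{\sigma_i}+T_l'\Big(f_lx_l-\sum_i\frac{(f^i_l)^2}{\sigma_i}\Big)\Big]\ge0 .$$

Drop the second term and use $\sum_i(f^i_l)^2/\sigma_i\ge f_l^2$. This gives (2.2), for any nonnegative nondecreasing differentiable delays.

For part 2, let $\mathbf x$ leave residual capacity at least $\zeta>0$ on every link, and let $0<\eta\le\zeta/2$. For $f_l\ge c_l-\eta$, replace $T_l$ by $\eta^{-1}\exp((f_l-c_l+\eta)/\eta)$. The new delays are finite, convex and continuously differentiable. The modified game has compact convex strategy sets and continuous costs, each convex in the user's own strategy. It therefore has an equilibrium [ROS65], which satisfies (2.2).

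On a link with $f_l<c_l-\eta$, the summand of (2.2) is bounded below independently of $\eta$. Indeed, as a function of $f_l\in[0,c_l)$, it is continuous and tends to $+\infty$ at $c_l$. On any other link $T_l'=T_l/\eta$ and $T_l\ge1/\eta$, so the summand is at least $T_l(\zeta^2/(4\eta)-IR)$, which tends to $+\infty$ as $\eta\to0$. For small $\eta$ there is thus no link of the second kind, and (2.1) holds for the original delays. □

### B. Proof of Lemma 3.3

This appendix and the next use a fixed graph whose arcs are of three kinds. The demands are fixed, $N\to\infty$, and $\delta=N^{-1/2}$.

- A *line of length* $d\ge0$ consists of $\max\{1,\lceil\alpha dN^2\rceil\}$ tandem links of capacity $N$. Uniformly over flows up to $R$, its delay and marginal length are $N(\alpha d+o(1))$ before the upgrade and $N(d+o(1))$ after it.
- A *bank* consists of $N$ tandem links of capacity 1.
- A *gate with nominal flow* $x>0$ is one link of capacity $x+\delta$.

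**Lemma B.1** *Let the users have a common pair. Suppose that some fixed profile $\mathbf x$ gives every gate its nominal flow, and that bank loads are bounded away from 1 over all stable profiles and all large $N$. Then, at every equilibrium before the upgrade, each gate has delay $O(N^{3/4})$.*

**Proof:** Lines and banks contribute $O(N)$, in absolute value, to (2.2). On a gate, $f-x=\delta-1/T$, so the summand is $\delta fT^2-(f+Ix)T$. If $f\ge x/2$, this is at least $\delta xT^2/4-O(1/\delta)$. If $f<x/2$, then $T=O(1)$ and the same bound holds. Hence $\delta T^2=O(N)$ on every gate. □

**The ladder.** Put

$$z=1+v,\quad w=1+\frac vI,\quad m=\frac{zw}\alpha,\quad y=\frac{\alpha v}z,\quad x=1-\frac1{\sqrt{zw}},\quad Y=\frac{2y}{\alpha-1}.$$

Then $0<x<\min\{1,y\}$, because $w\le z$. By (3.3),

$$\frac x{1-x}+zw\,(y-x)=\alpha vw-(\sqrt{zw}-1)^2=v\gamma(v). \tag{B.1}$$

Fix an integer $K$, and let $n=2K+2$ and $R=2Y+Ky$. The nodes are $a_1,\dots,a_n$ and $b_1,\dots,b_n$, with source $a_1$ and destination $b_n$. The arc $(a_j,b_j)$ is the $j$-th *rung*.

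The first and last rungs are lines of length $m$, each assigned the flow $Y$. Between them are $K$ consecutive pairs of rungs. Each pair consists of a bank, assigned $x$, followed by a line of length $m$, assigned $y-x$. Let $X_j$ be the total flow assigned to the first $j$ rungs. For $j<n$, the arcs $(b_j,b_{j+1})$ and $(a_j,a_{j+1})$ are gates with nominal flows $X_j$ and $R-X_j$, respectively.

**Before the upgrade.** If the first $j$ rungs carry $F_j$ in total, these two gates carry $F_j$ and $R-F_j$. Stability therefore forces $|F_j-X_j|<\delta$. All rung flows converge to their assigned values, and Lemma B.1 applies. By (B.1),

$$J/N\to Kv\gamma(v)+2Yzw .$$

**After the upgrade.** Consider the flow that puts $Y$ on each end rung, $y$ on each bank and nothing on the other rungs. Each gate load exceeds its nominal flow by at most $y$, and each nominal flow is at least $Y$. Since $(\alpha-1)Y>y$, the gates contribute $O(1)$ to $\Phi$ at this flow.

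A line carrying $f$ contributes $N(mf+o(1))$ to $\Phi$. A bank carrying $f$ contributes $N\varphi(f)$, where $\varphi$ is strictly convex and $\varphi'(y)=m$. Let $y_1,\dots,y_K$ be the equilibrium bank loads. The equilibrium minimizes $\Phi$, and the gate terms are nonnegative, so

$$\sum_k\big[\varphi(y_k)-my_k\big]\le K\big[\varphi(y)-my\big]+o(1).$$

Hence $y_k\to y$ for all $k$. Each bank then costs $N(v+o(1))$, so $\hat J/N\ge Kv-o(1)$. Taking $K$ large and then $N$ large proves the lemma. □

### C. Proof of Lemma 3.6

**The network.** A *zigzag* from a node $a$ to a node $b$ contains $K$ gates $(a_k,b_k)$, called *resources*, each with nominal flow $1/K$. It also contains lines $(a,a_k)$ of length $k-1$, lines $(b_k,b)$ of length $K-k$, and lines $(b_k,a_{k+1})$ of length 0. A path through $j$ resources has total line length $K-j$.

Take source 1 and destination 4. Place one zigzag from 1 to 3 and another from 2 to 4. Let $(1,2)$ and $(3,4)$ be gates with nominal flow 1, and let the *bypass* $(2,3)$ be a line of length $K-1+M$. User 1 has demand $4/3$, and the others share $2/3$ equally, so $R=2$.

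Sending $1/K$ through each single resource gives all gates their nominal flows. By Lemma 2.3, equilibria exist in both configurations.

**Before the upgrade.** Gates $(1,2)$ and $(3,4)$ together carry 2 plus the bypass flow. The bypass flow is therefore below $2\delta$. All other routes have line length at most $K-1$. By Lemma B.1,

$$J/N\le2\alpha(K-1)+o(1)=\tfrac23(K^2-1)+o(1). \tag{C.1}$$

**After the upgrade.** Since $\alpha>2=R$, gates $(1,2)$ and $(3,4)$ have bounded delay. Because of the bypass, all prices are then $O(N)$. Some user carries at least a fraction $1/I$ of the load of each resource, so $T_l^2=O(N)$ on every resource.

Take any sequence of equilibria. Pass to a subsequence along which the flows converge to $\mathbf f$, and $T_l^2/N\to\rho_l$ on each resource. The limiting capacity of a resource is $e=(K+1)/(3K)$. Thus $f_l\le e$, with equality if $\rho_l>0$. After division by $N$, condition (2.1) holds in the limit with the following lengths $m^i_l$: $d$ on a line of length $d$, $\rho_lf^i_l$ on a resource, and 0 on the other two gates.

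We compare $\mathbf f$ with a profile $\bar{\mathbf f}$. In it, user 1 sends $e^1=1/(3K)$ through each single resource, and $2/3$ over the bypass. Each user $i\ge2$ sends $e^i=1/(3(I-1))$ through all $K$ resources of each zigzag. Then $\sum_ie^i=e$. Define lengths $\bar m^i_l$ as above, using $\bar{\mathbf f}$ and $\bar\rho=3KM$.

Under $\bar m^1$, a resource has length $M>1$. The shortest routes of user 1 are exactly the bypass route and the single-resource routes. Under $\bar m^i$ with $i\ge2$, a resource has length $KM/(I-1)<1$. The shortest routes of user $i$ are exactly the two routes through $K$ resources. Hence

$$A_i=\sum_lm^i_l(\bar f^i_l-f^i_l)\ge0,\qquad B_i=\sum_l\bar m^i_l(f^i_l-\bar f^i_l)\ge0 .$$

We add these with weights, in the manner of [ROS65]. The line terms cancel, leaving

$$\sum_i\frac{A_i+B_i}{e^i}=-\sum_{\text{resources}}\Big[\rho_l\Big(\sum_i\frac{(f^i_l)^2}{e^i}-f_l\Big)+\bar\rho\,(e-f_l)\Big].$$

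Both terms in each bracket are nonnegative. For the first, if $\rho_l>0$ then $\sum_i(f^i_l)^2/e^i\ge f_l^2/e=f_l$. It follows that every $B_i$ is zero and every resource carries $e$.

Since $B_i=0$, user $i$ uses only the shortest routes listed above. The resource loads sum to $2(K+1)/3$, of which the small users supply $2K/3$. So user 1 sends $2/3$ over single-resource routes and $2/3$ over the bypass. Gate costs are $o(N)$, and therefore

$$\hat J/N\to\tfrac23(K-1)+\tfrac23(K-1+M).$$

This limit is the same for all subsequences. Comparison with (C.1) completes the proof. □

### D. Proof of Lemma 3.8

**Parameters.** The function $h(K)=(K-1)(I-1)/(K^2+I-1)$ equals $\kappa_I-1$ at $K=\sqrt I+1>2$, and tends to 0 as $K\to\infty$. Let $K_0$ be the first point beyond $\sqrt I+1$ at which $h=\alpha-1$. A rational $K=q/p$ slightly below $K_0$, with $p,q$ positive integers, satisfies $h(K)/(K-1)<\alpha-1<h(K)$.

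Give every user the demand $r=2q^2+2(I-1)p^2+b$. For a sufficiently small fixed $b>0$, the last inequalities give

$$r-q^2<\frac{\alpha r}2<q\big(q+(I-1)p\big). \tag{D.1}$$

**The network.** A *grid* is an array of links $(j,k)$, with $1\le j\le p$ and $1\le k\le q$, called resources. Connector links lead from the head of $(j,k)$ to the tails of $(j+1,k)$ and $(j,k+1)$, where these exist.

User $i$ has private nodes $1^i,2^i,3^i,4^i$, with source $1^i$ and destination $4^i$. Its two *outer links* $(1^i,2^i)$ and $(3^i,4^i)$ have capacity $r/2+\delta$, where $\delta$ is a small constant chosen below. It has a bypass $(2^i,3^i)$, and it owns two grids, one from $1^i$ to $3^i$ and one from $2^i$ to $4^i$.

- The owner enters a grid at any resource $(1,k)$ and leaves from any $(p,k)$.
- Every other user $i'$ can enter it from $2^{i'}$ at any $(j,1)$, and leave from any $(j,q)$ to $3^{i'}$.

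Entry, exit and connector links have capacity $2Ir$, so their delays are bounded. An exit belonging to another user is a dead end. Thus each route of user $i$ crosses one of its own grids and one outer link, or else is a *middle route*. A middle route crosses both outer links, and either the bypass or one foreign grid.

A grid has $q$ straight paths for its owner, each with $p$ resources. It has $p$ straight paths for each other user, each with $q$ resources. All resources have capacity

$$c=\frac{\tau+(I-1)p+\varepsilon}\alpha,$$

where $\varepsilon$ is small and $\tau\in[q-\eta,q+\eta]$ is chosen below.

**After the upgrade.** Let each user send $\tau$ over each straight path of its own grids, $p$ over each straight path of the $2(I-1)$ foreign grids, and the rest over its bypass. Every resource then has residual capacity $\varepsilon$, and every outer link carries $r-q\tau$.

By (D.1), we can fix $\eta,\zeta>0$ such that the following hold throughout the range of $\tau$:

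- the bypass flow is at least $b/2$;
- the upgraded outer links have residual capacity at least $\zeta$;
- $qc\ge r/2+\zeta$.

By symmetry, all straight routes through a user's own grids have one marginal length, namely $p\tau/\varepsilon^2+O(1/\varepsilon)$. All straight foreign routes have one marginal length, namely $pq/\varepsilon^2+O(1/\varepsilon)$. For small $\varepsilon$, their difference changes sign as $\tau$ crosses its range. Choose $\tau$ to make them equal. A grid path that is not straight contains as many links of each type as a straight one, and additional links, so it is longer.

Let $\Lambda\ge pq/\varepsilon^2$ be the marginal length of a straight foreign path from $2^i$ to $3^i$, and let $b'$ be the bypass flow. Make the bypass a path of $n$ links with upgraded capacity $C\ge2b'$, such that $nC/(C-b')^2=\Lambda$. This is possible for large $n$. The profile is now an equilibrium. The bypass has delay $n/(C-b')\ge\Lambda/2$, so

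$$\hat J\ge\frac{bpq}{4\varepsilon^2}. \tag{D.2}$$

**Before the upgrade.** In a stable profile, the outer links of a user together carry $r$ plus its middle flow. The middle flow is therefore below $2\delta$, and each of the user's own grids carries between $r/2-\delta$ and $r/2+\delta$ of its flow. Each outer link has residual capacity below $2\delta$, and marginal length at least $(r/2-\delta)/(4\delta^2)$.

The owner of a grid could spread its flow there evenly over the straight paths. For small $\delta$, this leaves residual capacity at least $\zeta/(2q)$ on every resource. At an equilibrium, its cost in the grid is thus bounded by a constant independent of $\delta$ and $\varepsilon$. So is the delay of every resource: either the owner sends at least $c/2$ on it and the cost bound applies, or its load is at most $c/2+2(I-1)\delta$.

We can therefore fix $\delta$, independently of $\varepsilon$, so that the marginal length across a user's own grid is less than that of one of its outer links. Then no middle route is used at an equilibrium. Each user solves a separate strictly convex problem on its own grids and outer links, so there is at most one equilibrium. Conversely, the same estimates apply to the solutions of these separate problems, and show that they form an equilibrium.

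Its cost is at most that of even splitting, which is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ in (D.2) proves the lemma. □

## References

[ALT03] E. Altman, R. El Azouzi and O. Pourtallier, "Avoiding Paradoxes in Multi-Agent Competitive Routing," *Computer Networks*, vol. 43, pp. 133–146, 2003.

[AYE11] U. Ayesta, O. Brun and B. J. Prabhu, "Price of Anarchy in Non-Cooperative Load Balancing Games," *Performance Evaluation*, vol. 68, 2011.

[COM09] R. Cominetti, J. R. Correa and N. E. Stier-Moses, "The Impact of Oligopolistic Competition in Networks," *Operations Research*, vol. 57, pp. 1421–1437, 2009.

[COM23] R. Cominetti, V. Dose and M. Scarsini, "Monotonicity of Equilibria in Nonatomic Congestion Games," arXiv:2308.00434, 2023.

[FIS79] C. Fisk, "More Paradoxes in the Equilibrium Assignment Problem," *Transportation Research B*, vol. 13, 1979.

[HAR11] T. Harks, "Stackelberg Strategies and Collusion in Network Games with Splittable Flow," *Theory of Computing Systems*, vol. 48, 2011.

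[KOR94] Y. A. Korilis, A. A. Lazar and A. Orda, "Architecting Noncooperative Networks," Technical Report CU/CTR/TR 385-94-32, Columbia University, 1994.

[KOR99] Y. A. Korilis, A. A. Lazar and A. Orda, "Avoiding the Braess Paradox in Non-Cooperative Networks," *Journal of Applied Probability*, vol. 36, pp. 211–222, 1999.

[NAG10] A. Nagurney, "The Negation of the Braess Paradox as Demand Increases: The Wisdom of Crowds in Transportation Networks," *Europhysics Letters*, vol. 91, 48002, 2010.

[ORD93] A. Orda, R. Rom and N. Shimkin, "Competitive Routing in Multiuser Communication Networks," *IEEE/ACM Transactions on Networking*, vol. 1, pp. 510–521, 1993.

[ROS65] J. B. Rosen, "Existence and Uniqueness of Equilibrium Points for Concave N-Person Games," *Econometrica*, vol. 33, pp. 520–534, 1965.

[ROU02] T. Roughgarden and É. Tardos, "How Bad Is Selfish Routing?" *Journal of the ACM*, vol. 49, pp. 236–259, 2002.

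[ROU06] T. Roughgarden, "On the Severity of Braess's Paradox: Designing Networks for Selfish Users Is Hard," *Journal of Computer and System Sciences*, vol. 72, 2006.

[ROU15] T. Roughgarden and F. Schoppmann, "Local Smoothness and the Price of Anarchy in Splittable Congestion Games," *Journal of Economic Theory*, vol. 156, 2015.
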